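\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fA}{\mathfrak{A}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{real}{Realization}

\title{\LARGE \bf Cascade Preparation of Pure Gaussian States with Few Field Channels}
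\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Every $n$-mode pure Gaussian state is known to be the steady state of a cascade of $n$ one-mode oscillators driven by $n$ vacuum channels. This paper bounds the number of channels by the entanglement along the cascade. Let $\chi_k$ be the cut rank of the graph matrix of the state between the first $k$ modes and the others. If every mode is entangled with the rest, then $\max_k(\chi_{k-1}+\chi_k)$ channels suffice; otherwise at most one more is needed. For a prescribed order of the modes, the first bound is attained for every sequence of cut ranks that such states can have, and the worst case over all states with $n\geq2$ modes is exactly $n-1$. For $n\geq3$ and almost every state, the least number of channels lies between $n-\sqrt{2n-1}$ and $n-2$ in every order. The lower bounds concern exact preparation by time-invariant linear cascades, and they hold even with auxiliary oscillators. Linear cluster states are treated as an example.
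\end{abstract}

\section{INTRODUCTION}
Pure Gaussian states include the squeezed states and cluster states on which continuous-variable quantum information processing is built~\cite{W12,MFL11}. One way to obtain such a state is to make it the unique steady state of an open system. Koga and Yamamoto~\cite{KY12} described all linear quantum systems that do this for a given target. If the modes may interact directly, one dissipative channel is always enough~\cite[Remark~8]{MWPY18}. Schemes that combine direct interactions with a single local reservoir are developed in~\cite{MWPY17,ZV21}.

Direct interactions are not available when the modes sit at distant sites. A natural architecture is then the \emph{cascade}, in which travelling fields visit the sites one after another~\cite{GJ09,N10}. Pure steady states of cascaded networks were studied in~\cite{SRZ12}. For linear systems, Ma, Woolley, Petersen and Yamamoto~\cite{MWPY14} proved that a cascade of $n$ one-mode oscillators can generate any $n$-mode pure Gaussian state; see also~\cite[Theorem~5]{MWPY18}. Their construction uses $n$ field channels, whatever the target. They observed that fewer sometimes suffice, and gave a one-channel realization of the two-mode squeezed state. To our knowledge, no better general bound for pure states has been published. The question matters because each channel is a transmission line running along the network.

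This paper replaces $n$ by a quantity that depends only on the entanglement of the target. Let $\chi_k$ be the cut rank of its graph matrix after mode $k$, and call a mode isolated if it is not entangled with the rest. The results, for exact preparation with vacuum inputs and constant coefficients, are as follows.
\begin{enumerate}
\item A state without isolated modes can be generated with $\max_k(\chi_{k-1}+\chi_k)$ channels. Isolated modes cost at most one more, and $n-1$ channels always suffice for $n\geq2$ (Theorem~\ref{thm:upper}). For example, a cluster state on a lattice strip of width $\ell$, numbered row by row, needs at most $2\ell$ channels however long the strip is.
\item For a prescribed order of the modes, the first bound is attained for every possible sequence of cut ranks, and $n-1$ is attained for every $n\geq2$. Auxiliary oscillators do not help (Theorem~\ref{thm:sharp}).
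\item For $n\geq3$, almost every state needs at least $n-\sqrt{2n-1}$ and at most $n-2$ channels, in every order (Theorem~\ref{thm:generic}).
\end{enumerate}

Cut ranks are known to determine the memory needed to emit states, or to implement Gaussian transformations, sequentially~\cite{S05,LEB22,GML26}. Those protocols apply a time-dependent sequence of gates to a register. Here the dynamics is autonomous, the target is stationary, and the resource is the number of fields. Our construction adapts the gluing argument used in positive semidefinite matrix completion~\cite{GJSW84}. The bound $n-2$ uses a topological result of Friedland and Loewy~\cite{FL76}.

\textit{Notation:} The superscripts $*$, $\top$ and $\dagger$ denote conjugation (the adjoint, for an operator), transposition and their composition. The standard basis vectors are $e_j$. We put $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $\Theta=\diag(J,\dots,J)$. For complex subspaces $\cT\subseteq\cS$, we write $\cS\ominus\cT=\cS\cap\cT^\perp$. Spans and dimensions are complex unless called real. For a square matrix $A$, we put $\Delta(A)=-(A+A^\dagger)$.

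\section{Preliminaries}
This section recalls the description of pure Gaussian states by nullifiers and turns cascade preparation into a problem about $n\times n$ complex matrices.

\subsection{Pure Gaussian States}
Let $\hat x_j=[\hat q_j\;\hat p_j]^\top$ be the quadratures of mode $j$. Stack them into a vector $\hat x$, so that $[\hat x_j,\hat x_k^\top]=i\delta_{jk}J$. All states have zero mean. Pure Gaussian states correspond bijectively to \emph{graph matrices} $Z=X+iY$, with $X,Y$ real symmetric and $Y>0$. The state with graph matrix $Z$ is the one annihilated by all entries of $\hat p-Z\hat q$~\cite{MFL11}. ``Almost every state'' refers to Lebesgue measure on the pairs $(X,Y)$.

We call $N=[N_1\;\cdots\;N_n]$, with $N_j\in\C^{n\times2}$, a \emph{nullifier matrix} if
\begin{equation}\label{eq:null}
\im(N^\dagger N)=\tfrac12\Theta .
\end{equation}
This condition says that the entries of $\hat\nu=N\hat x$ are the annihilation operators of $n$ modes. Their joint vacuum is a pure Gaussian state, which determines $N$ up to a unitary factor on the left. For the state with graph matrix $Z$, one choice is $N(Z)$, with blocks
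\begin{equation}\label{eq:NZ}
N_j=(2Y)^{-1/2}\,[-Ze_j\;\;e_j].
\end{equation}

The \emph{cut rank} $\chi_k$ is the rank of the submatrix of $Z$ with rows $k+1,\dots,n$ and columns $1,\dots,k$; we set $\chi_0=\chi_n=0$. Mode $k$ is \emph{isolated} if $Z_{jk}=0$ for all $j\neq k$. Put $\iota_k=1$ in that case and $\iota_k=0$ otherwise. The \emph{width} of the state is
\begin{equation}\label{eq:width}
w=\max_{1\leq k\leq n}(\chi_{k-1}+\chi_k+\iota_k).
\end{equation}
The cut ranks and the width depend on the order of the modes.

\subsection{Cascades of Linear Quantum Systems}
A linear system driven by $m$ vacuum channels has a Hamiltonian $\hat H=\frac12\hat x^\top R\hat x$, with $R$ real symmetric, and a coupling vector $\hat L=K\hat x$, with $K\in\C^{m\times2n}$. As in~\cite{MWPY14}, scattering matrices are the identity. The mean obeys $d\langle\hat x\rangle/dt=\cA\langle\hat x\rangle$, where $\cA=\Theta(R+\im(K^\dagger K))$. The system \emph{generates} the Gaussian state with covariance matrix $V$ if $\cA$ is Hurwitz and
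\begin{equation}\label{eq:lyap}
\cA V+V\cA^\top+\Theta\re(K^\dagger K)\Theta^\top=0 .
\end{equation}

Let $G_j$ be the one-mode oscillator with $\hat H_j=\frac12\hat x_j^\top R_j\hat x_j$ and $\hat L_j=K_j\hat x_j$. In the cascade $G_n\lhd\cdots\lhd G_1$, the $m$ output fields of $G_j$ drive $G_{j+1}$.

\begin{lem}[\cite{N10}]\label{lem:casc}
The cascade has $K=[K_1\;\cdots\;K_n]$, and the $2\times2$ blocks of its Hamiltonian matrix are $R_{jj}=R_j$ and $R_{jk}=R_{kj}^\top=\im(K_j^\dagger K_k)$ for $j>k$. Consequently, a linear system is such a cascade if and only if $\cA$ is block lower triangular.
\end{lem}

Suppose that $N\in\C^{n\times2n}$ is bijective as a real-linear map $\R^{2n}\to\C^n$, as every nullifier matrix is. Define the real subspaces
\[
\cE_k=N_k\R^2,\qquad \cF_k=\cE_{k+1}+\cdots+\cE_n ,
\]
and the real algebra
\[
\fA(N)=\{A\in\C^{n\times n}:\ A\cF_k\subseteq\cF_k\text{ for all }k\}.
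\]
The next lemma combines Lemma~\ref{lem:casc} with the parametrization of~\cite{KY12}, in the form given in~\cite[Remark~3]{MWPY18}.

\begin{lem}\label{lem:param}
The state with nullifier matrix $N$ is generated by a cascade $G_n\lhd\cdots\lhd G_1$ with $m$ channels if and only if $\fA(N)$ contains a Hurwitz matrix $A$ with $\Delta(A)\geq0$ and $\rank\Delta(A)\leq m$. If $\Delta(A)=C^\dagger C$ with $C\in\C^{m\times n}$, one may take
\begin{equation}\label{eq:KR}
K_j=CN_j,\qquad R_j=\im\big(N_j^\dagger(A^\dagger-A)N_j\big).
\end{equation}
\end{lem}
\begin{proof}
Let $\hat\nu^\#$ be the column of adjoints of the entries of $\hat\nu$. Up to a constant in $\hat H$, any linear system can be written as
\[
\hat L=C\hat\nu+C'\hat\nu^\#,\quad
\hat H=\hat\nu^\dagger\Omega\hat\nu+\tfrac12(\hat\nu^\dagger\Omega'\hat\nu^\#+\mathrm{h.c.}),
\]
with $\Omega$ Hermitian and $\Omega'$ symmetric. In the target state, $d\langle\hat\nu^\dagger\hat\nu\rangle/dt=\tr(C'^\dagger C')$. If $C'=0$, then $d\langle\hat\nu\hat\nu^\top\rangle/dt=-i\Omega'$. So stationarity forces $C'=0$ and $\Omega'=0$, and these conditions are clearly sufficient.

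Under them, $N\cA=AN$ with $A=-i\Omega-\frac12C^\dagger C$. Thus $\cA$ is Hurwitz exactly when $A$ is, and it is block lower triangular exactly when $A\in\fA(N)$. Every $A$ with $\Delta(A)=C^\dagger C$ arises in this way, with $\Omega=\frac i2(A-A^\dagger)$. Finally, $K=CN$ and $R=2\re(N^\dagger\Omega N)$, which gives~\eqref{eq:KR}.
\end{proof}

\section{Main Results}
We first construct a cascade with $w$ channels. We then show that this number is optimal, and finally consider generic states.

\subsection{A Construction with Few Channels}
\begin{thm}\label{thm:upper}
Every $n$-mode pure Gaussian state of width $w$ is generated by a cascade $G_n\lhd\cdots\lhd G_1$ of one-mode oscillators with $w$ channels. If $n\geq2$, it is also generated by such a cascade with $n-1$ channels.
\end{thm}

The proof uses two lemmas. Fix a nullifier matrix $N$ of the state. Let $\cU_k$ be the complex span of the columns of $N_1,\dots,N_k$, and $\cD_k$ that of the columns of $N_{k+1},\dots,N_n$. We call $\cW_k=\cU_k\cap\cD_{k-1}$ the $k$th \emph{window}.

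\begin{lem}\label{lem:geom}
The following statements hold.

(a) $\cF_k\cap i\cF_k=\cU_k^\perp$ and $\cF_k+i\cF_k=\cD_k$. In particular, $\cU_k^\perp\subseteq\cF_k\subseteq\cD_k$ and $\cD_k^\perp\subseteq\cU_k$.

(b) $\dim\cU_k=k+\chi_k$ and $\dim\cD_k=n-k+\chi_k$. Moreover, $\dim\cW_k=1+\chi_{k-1}+\chi_k$ and $|\chi_k-\chi_{k-1}|\leq1$.

(c) Mode $k$ is isolated if and only if $\cU_{k-1}^\perp\cap\cD_k^\perp\neq\{0\}$.
\end{lem}
\begin{proof}
By~\eqref{eq:null}, $\cF_k=\{u:\im(u^\dagger N_j)=0\text{ for }j\leq k\}$. This gives the first identity in (a). The second is the definition of $\cD_k$.

For the rest, take $N=N(Z)$. Then $Y^{1/2}\cU_k$ is spanned by $e_j$ and $Ze_j$ for $j\leq k$, so its dimension is $k+\chi_k$. The space $\cD_k$ is treated in the same way, using $Z=Z^\top$. Since $\cU_k+\cD_{k-1}=\C^n$, the formula for $\dim\cW_k$ follows. Since $0\leq\dim\cU_k-\dim\cU_{k-1}\leq2$, so does the last claim in (b).

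Finally, put $v^\top=c^\dagger Y^{-1/2}$. Then $c\in\cU_{k-1}^\perp\cap\cD_k^\perp$ means that $v_j=(Zv)_j=0$ for all $j\neq k$. A nonzero solution exists exactly when mode $k$ is isolated.
\end{proof}

The second lemma shows that positivity and rank need only be arranged on each window separately.

\begin{lem}\label{lem:glue}
Let $A_0\in\fA(N)$ be Hurwitz. Suppose that the Hermitian form $\Delta(A_0)$, restricted to each $\cW_k$, is positive semidefinite of rank at most $m$. Then $\fA(N)$ contains a Hurwitz matrix $A$ with $\Delta(A)=C^\dagger C$ for some $C\in\C^{m\times n}$.
\end{lem}
\begin{proof}
We first construct $C$ so that the forms $C^\dagger C$ and $\Delta(A_0)$ agree on every window. Suppose that $C$ has been defined on $\cU_{k-1}$ with this property for $\cW_1,\dots,\cW_{k-1}$. Choose $C^{(k)}:\cW_k\to\C^m$ that factors the restriction of $\Delta(A_0)$ to $\cW_k$. The space
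\[
\cB_{k-1}=\cU_{k-1}\cap\cD_{k-1}=\cU_{k-1}\cap\cW_k
\]
is zero for $k=1$ and lies in $\cW_{k-1}$ for $k>1$. Hence $C$ and $C^{(k)}$ induce the same form on it. After multiplying $C^{(k)}$ by an $m\times m$ unitary matrix, we may assume that the two maps agree on $\cB_{k-1}$. Together they define $C$ on $\cU_{k-1}+\cW_k$. This sum is $\cU_k$, because the columns of $N_k$ lie in $\cW_k$. At $k=n$ we obtain $C$ on $\C^n$.

Put $T=C^\dagger C-\Delta(A_0)$. Let $P_k$ and $\Pi_k$ be the orthogonal projectors onto $\cU_k\ominus\cU_{k-1}$ and $\cD_k^\perp$, and define
\[
M=\sum_{k>l}P_kTP_l,\qquad A=A_0-M .
\]
By Lemma~\ref{lem:geom}(a), the range of $P_k$ lies in $\cW_k$, on which the form $T$ vanishes. Hence $P_kTP_k=0$. It follows that $M+M^\dagger=T$ and $\Delta(A)=C^\dagger C$.

Next, $\cU_{k-1}$ is the orthogonal sum of $\cB_{k-1}$ and $\cD_{k-1}^\perp$. Since $\cB_{k-1}\subseteq\cW_k$, the matrix $P_kT$ vanishes on $\cB_{k-1}$. Therefore
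\[
M=\sum_kP_kT\Pi_{k-1}.
\]
If $u\in\cF_{j-1}$, then $\Pi_{k-1}u=0$ for $k\leq j$, and so $Mu\in\cU_j^\perp\subseteq\cF_j$. Thus $A\in\fA(N)$, and $A$ induces the same map as $A_0$ on each quotient $\cF_{j-1}/\cF_j$. In particular, $A$ is Hurwitz.
\end{proof}

Taking $A_0=-I$ already gives $\max_k(1+\chi_{k-1}+\chi_k)$ channels. Rank-one corrections to $A_0$ lead to the sharp bound.

\textit{Proof of Theorem~\ref{thm:upper}:}
Call an index $k$ \emph{rising}, \emph{level} or \emph{falling} according as $\chi_k-\chi_{k-1}$ is $1$, $0$ or $-1$. Call $k$ a \emph{peak} if $k$ is rising and $k+1$ is falling. Let $\cK$ consist of the peaks and of the level indices whose modes are not isolated. Put $k'=k+1$ for a peak and $k'=k$ for a level index. The sets $\{k,k'\}$, $k\in\cK$, are disjoint. At a peak, Lemma~\ref{lem:geom}(b) gives $\cD_{k-1}=\cD_k$ and $\cU_{k+1}=\cU_k$. Hence $\cW_k=\cW_{k'}$ in all cases.

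For each $k\in\cK$ we choose linearly independent unit vectors
\[
c_k\in\cU_k\ominus\cU_{k-1},\qquad d_k\in\cD_{k'-1}\ominus\cD_{k'}
\]
such that $c_kd_k^\dagger\in\fA(N)$. For any vectors from these two spaces, $c_kd_k^\dagger$ annihilates $\cF_j$ for $j\geq k'$, and its range lies in $\cF_j$ for $j<k$. So the only invariance to be arranged is that of $\cF_k$ at a peak.

If $k$ is level, both spaces are lines. They are distinct by Lemma~\ref{lem:geom}(c), so any choice works.

If $k$ is a peak, both spaces have real dimension four. Choose $d_k$ with $\im(d_k^\dagger N_{k+1})=0$, which imposes two real conditions. Then $d_k^\dagger u$ is real for all $u\in\cF_k$. The space $\cU_k\ominus\cU_{k-1}$ lies in $\cF_{k-1}$, so it meets $\cF_k$ in real dimension at least two. This intersection contains no complex line, since such a line would lie in both $\cU_k$ and $\cU_k^\perp$. Hence it contains a unit vector $c_k\notin\C d_k$, and $c_kd_k^\dagger$ preserves $\cF_k$.

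By Lemma~\ref{lem:geom}(a), both vectors lie in $\cW_k=\cW_{k'}$. Moreover,
\begin{equation}\label{eq:orth}
c_k\perp\cW_j\ \ (j<k),\qquad d_k\perp\cW_j\ \ (j>k').
\end{equation}
Put $z_k=d_k^\dagger c_k$, so that $|z_k|<1$. The largest eigenvalue of $c_kd_k^\dagger+d_kc_k^\dagger$ is
\[
\lambda_k=\re z_k+\sqrt{1-(\im z_k)^2}>\max\{0,2\re z_k\}.
\]
Define
\begin{equation}\label{eq:A0}
A_0=-I+\sum_{k\in\cK}\frac{2}{\lambda_k}\,c_kd_k^\dagger\in\fA(N).
\end{equation}
By~\eqref{eq:orth}, the matrix $[d_k^\dagger c_l]_{k,l\in\cK}$ is triangular. Hence each eigenvalue of $A_0$ is $-1$ or one of the numbers $-1+2z_k/\lambda_k$, and $A_0$ is Hurwitz.

We now check the windows. Let $j\in\{k,k'\}$ with $k\in\cK$. By~\eqref{eq:orth}, the form $\Delta(A_0)$ on $\cW_j$ is
\[
2I-\frac2{\lambda_k}(c_kd_k^\dagger+d_kc_k^\dagger).
\]
It is positive semidefinite and singular, so its rank is at most $\chi_{j-1}+\chi_j\leq w$.

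On every other window the form is $2I$, and we claim that $\dim\cW_j\leq w$. If $j$ is level, then mode $j$ is isolated and the claim follows from~\eqref{eq:width}. If $j$ is rising, then $j<n$ and $j+1$ is not falling, so $\dim\cW_j=2\chi_j\leq\chi_j+\chi_{j+1}\leq w$. If $j$ is falling, then $j>1$ and $j-1$ is not rising, so $\dim\cW_j=2\chi_{j-1}\leq\chi_{j-2}+\chi_{j-1}\leq w$. Lemmas~\ref{lem:glue} and~\ref{lem:param} now give a cascade with $w$ channels.

For the second statement, note that $\chi_{k-1}\leq k-1$ and $\chi_k\leq n-k$. Thus $w\leq n-1$ if no mode is isolated. If $n=2$ and some mode is isolated, then $w=1$. If $n\geq3$ and some mode is isolated, generate the other modes with $n-2$ channels by induction, and give the isolated mode its own channel. Oscillators on disjoint sets of channels do not affect each other, so this oscillator can be inserted at its prescribed position. \hfill$\blacksquare$

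\begin{rmk}
The proof is an algorithm: form~\eqref{eq:A0}, glue the window factors as in Lemma~\ref{lem:glue}, and read off the oscillators from~\eqref{eq:KR}. If $Z_{jk}=0$ for $|j-k|>\ell$ and no mode is isolated, then $\chi_k\leq\ell$, and $2\ell$ channels suffice for every $n$. A permutation-invariant pure Gaussian state has $\chi_k\leq1$ and is generated with two channels, although its graph may be complete.
\end{rmk}

\subsection{Optimality of the Number of Channels}
One might hope to save channels by inserting auxiliary oscillators whose final state is discarded. For a pure target this is impossible.

\begin{lem}\label{lem:anc}
Suppose that a cascade of one-mode oscillators generates a Gaussian state whose reduction to some $n$ of the modes is pure. Then these $n$ oscillators alone, in the same order and with the same channels, generate that pure state.
\end{lem}
\begin{proof}
A state with a pure marginal is a product state. Hence the covariance matrix has no entries linking the $n$ modes to the others. By Lemma~\ref{lem:casc}, the $(j,k)$ blocks of $\cA$ and of $\Theta\re(K^\dagger K)\Theta^\top$ depend only on $G_j$, $G_k$ and their relative order. So the principal submatrix of~\eqref{eq:lyap} belonging to the $n$ modes is the Lyapunov equation of the shorter cascade. Its drift matrix is block triangular, with diagonal blocks among those of $\cA$, and is therefore Hurwitz.
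\end{proof}

The cut ranks of a state without isolated modes form a sequence of nonnegative integers $h_0,\dots,h_n$ satisfying
\begin{equation}\label{eq:adm}
h_0=h_n=0,\quad |h_k-h_{k-1}|\leq1,\quad h_{k-1}+h_k>0
\end{equation}
for $1\leq k\leq n$. Theorem~\ref{thm:upper} is optimal for each such sequence.

\begin{thm}\label{thm:sharp}
Let $h_0,\dots,h_n$ be nonnegative integers satisfying~\eqref{eq:adm}. There is a pure Gaussian state without isolated modes, with cut ranks $\chi_k=h_k$, that cannot be generated in the order $1,\dots,n$ with fewer than $w=\max_k(h_{k-1}+h_k)$ channels, even if auxiliary oscillators are inserted. In particular, for each $n\geq2$ some state needs $n-1$ channels in this order.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:anc}, auxiliary oscillators can be ignored. We build the state from a chain of subspaces and an inner product, and then examine its largest window.

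\emph{Step 1: the state.}
Define rising, level and falling indices using the $h_k$. Match rising indices $a$ with falling indices $b>a$ in the manner of opening and closing brackets. Any two pairs are then nested or disjoint. Call the pair $(a,b)$ \emph{open at} $k$ if $a\leq k<b$; exactly $h_k$ pairs are open at $k$. Let $\cG_k$ be the real subspace of those $u\in\C^n$ such that
\[
u_a=2u_b^*\quad\text{for each pair $(a,b)$ open at $k$,}
\]
and $u_j=0$ for every other index $j\leq k$. Then $\cG_k\subset\cG_{k-1}$, and $\cG_k$ has real dimension $2(n-k)$.

Fix $\kappa$ with $h_{\kappa-1}+h_\kappa=w$. Let $\cI$ consist of $\kappa$ and both members of every pair with $a\leq\kappa\leq b$. Then $|\cI|=w+1$. Define $g\in\R^n$ by $g_j=0$ for falling $j$, $g_j=\tau$ for the other $j\in\cI$, and $g_j=1$ otherwise. The constant $\tau>0$ is chosen in Step~2. Equip $\C^n$ with the inner product $u^\dagger Qu'$, where $Q=I+gg^\top$.

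We claim that $\omega(u,u')=\im(u^\dagger Qu')$ is nondegenerate on each $\cG_k$. Use as new coordinates the vector $y$ of non-falling entries of $u$ and the vector $z$ of conjugated falling entries. In these coordinates $\cG_k$ is a complex subspace, and $\omega$ is the imaginary part of the Hermitian form
\[
\varphi(u,u)=|y|^2+|g^\top u|^2-|z|^2 .
\]
Let $\cS$ be the smallest coordinate subspace containing $\cG_k$. On $\cS$, the form $\varphi$ is nondegenerate, and its positive index is the number of $y$-coordinates of $\cS$. The subspace $\cS^+\subseteq\cS$ on which $u_a=2u_b^*$ for all pairs has exactly this dimension. It lies in $\cG_k$, and $\varphi\geq\frac34|y|^2$ on it. So $\varphi$ is positive definite on $\cS^+$ and negative definite on its $\varphi$-orthogonal complement in $\cS$. Hence $\varphi$ is nondegenerate on every complex subspace between $\cS^+$ and $\cS$, which proves the claim.

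The $\omega$-orthogonal complement of $\cG_k$ in $\cG_{k-1}$ is therefore a real plane. It has a basis $\tilde N_k\in\C^{n\times2}$ with $\im(\tilde N_k^\dagger Q\tilde N_k)=\frac12J$. Then $N=Q^{1/2}[\tilde N_1\;\cdots\;\tilde N_n]$ satisfies~\eqref{eq:null}, and $\cF_k=Q^{1/2}\cG_k$. We take the state with nullifier matrix $N$. From now on we transport everything by $Q^{-1/2}$, so that $\cF_k=\cG_k$ and orthogonality refers to $Q$.

By Lemma~\ref{lem:geom}(a), $\cD_k$ is spanned by the $e_j$ with $j>k$ together with the $e_a$ of the pairs open at $k$. Likewise, $\cU_k^\perp$ is spanned by the $e_j$ with $j>k$ other than the $e_b$ of those pairs. Thus $\chi_k=h_k$ by Lemma~\ref{lem:geom}(b).

An isolated mode must be level, by the definition of the cut ranks. Let $k$ be level and let $c\in\cU_{k-1}^\perp\cap\cD_k^\perp$. Then $c_j=0$ for $j<k$. By~\eqref{eq:adm}, some pair $(a,b)$ is open at $k$, and $e_a^\top Qc=0$ gives $g^\top c=0$. Next, $e_j^\top Qc=0$ gives $c_j=0$ for $j>k$. Then $g_kc_k=0$, so $c=0$. Hence no mode is isolated.

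\emph{Step 2: reduction to one window.}
Suppose that $m$ channels suffice, and let $A$ be as in Lemma~\ref{lem:param}. It preserves $\cD_{\kappa-1}$ and $\cU_\kappa^\perp$, so it induces a Hurwitz map $\tilde A$ on $\cD_{\kappa-1}/\cU_\kappa^\perp$. This quotient has the basis $\{e_j:j\in\cI\}$.

Let $v\in\R^{\cI}$ be the indicator vector of the non-falling indices. Let $s$ be the number of non-falling $j$ with $e_j\in\cU_\kappa^\perp$. Minimizing the $Q$-norm over a coset shows that the quotient norm has Gram matrix
\[
\tilde Q=I+t\,vv^\top,\qquad t=\tau^2/(1+s).
\]
Choose $\tau$ so that $t=100$. The quotient is isometric to $\cW_\kappa$, and $\tilde A$ corresponds to the compression of $A$ to $\cW_\kappa$. Therefore
\begin{equation}\label{eq:Phi}
\Phi=-(\tilde Q\tilde A+\tilde A^\dagger\tilde Q)\geq0,\qquad\rank\Phi\leq m .
\end{equation}

The pairs in $\cI$ are nested, say $a_1<\dots<a_r\leq\kappa\leq b_r<\dots<b_1$. Put
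\[
\Gamma_l=\{2\zeta e_{a_l}+\zeta^*e_{b_l}:\zeta\in\C\}.
\]
Let $\Gamma_0=\C e_\kappa$ if $\kappa$ is level, and $\Gamma_0=\{0\}$ otherwise. The images of $\cG_{a_l}\cap\cD_{\kappa-1}$ and $\cG_{b_l-1}\cap\cD_{\kappa-1}$ in the quotient are, respectively,
\begin{align*}
\cS_l&=\Gamma_0+\Gamma_1+\dots+\Gamma_l+\spn\{e_{a_j},e_{b_j}:j>l\},\\
\cT_l&=\Gamma_1+\dots+\Gamma_l .
\end{align*}
These spaces are invariant under $\tilde A$. Let $\cS_0$ be the whole quotient. Then
\[
\Gamma_l=\cT_l\cap\cS_{l-1}\cap i\cS_{l-1},\qquad\Gamma_0=\cS_r\cap i\cS_r
\]
are invariant too. Since $\tilde A$ is complex linear, there are $\alpha_l,\beta_l\in\C$ such that
\begin{equation}\label{eq:blocks}
\tilde Ae_{a_l}=\alpha_le_{a_l}+\tfrac14\beta_l^*e_{b_l},\qquad
\tilde Ae_{b_l}=\beta_le_{a_l}+\alpha_l^*e_{b_l},
\end{equation}
and $\tilde Ae_\kappa=\alpha_0e_\kappa$ if $\kappa$ is level. Each block is Hurwitz, so every $\alpha_l$ has negative real part.

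\emph{Step 3: the rank of $\Phi$.}
Norms and orthogonality are now the standard ones on $\C^{\cI}$. Let $\alpha$ be the average of the $\alpha_l$, and put $\gamma=-\re\alpha>0$. Let $A'$ be obtained from $\tilde A$ by replacing each $\alpha_l$ by $\alpha_l-\alpha$. Put $f=A'^\dagger v$, $\delta=|f|$ and $T=A'+A'^\dagger$.

The entries of $f^\dagger$ are the numbers $\alpha_l-\alpha$ and $\beta_l$. Hence $f\perp v$. By~\eqref{eq:blocks}, the Frobenius norm of $A'$ is at most $\sqrt2\delta$, so $\|T\|\leq3\delta$. The diagonal matrix $\tilde A-A'$ commutes with $\tilde Q$ and has Hermitian part $-\gamma I$. Therefore
\[
\Phi=2\gamma(I+t\,vv^\top)-T-t(vf^\dagger+fv^\top).
\]

Suppose that $2\gamma\leq3\delta$. Then $\delta>0$. Since $|v|\geq1$, the unit vectors $f_1=f/\delta$ and $v_1=v/|v|$ satisfy
\begin{gather*}
f_1^\dagger\Phi f_1\leq6\delta,\qquad v_1^\dagger\Phi v_1\leq9t|v|^2\delta,\\
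|f_1^\dagger\Phi v_1|\geq(t-3)|v|\delta .
\end{gather*}
As $\Phi\geq0$, the Cauchy--Schwarz inequality gives $(t-3)^2\leq54t$. This is false for $t=100$.

Hence $2\gamma>3\delta$. On $v^\perp$ the form $\Phi$ equals $2\gamma I-T$, so it is positive definite there. Since $\dim v^\perp=w$, \eqref{eq:Phi} gives $m\geq w$.

The last statement of the theorem follows by taking $h_k=\min\{k,n-k\}$.
\end{proof}

\subsection{Generic States}
Theorem~\ref{thm:sharp} concerns particular states in a prescribed order. For generic states, reordering the sites cannot bring the number of channels much below $n$. On the other hand, the worst case $n-1$ is exceptional.

\begin{thm}\label{thm:generic}
Let $n\geq3$. For almost every $n$-mode pure Gaussian state and every order of its modes, the least number $m_{\min}$ of channels of a generating cascade satisfies
\[
n-\sqrt{2n-1}\;\leq\;m_{\min}\;\leq\;n-2 .
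\]
The lower bound remains valid if auxiliary oscillators are allowed.
\end{thm}
\begin{proof}
There are finitely many orders, and permuting the modes preserves null sets. So it suffices to treat one order. Auxiliary oscillators are covered by Lemma~\ref{lem:anc}. We use standard facts on semialgebraic sets~\cite{BCR98}.

Let $N$ be any real-linear bijection $\R^{2n}\to\C^n$. The space $\fA(N)$ is defined by $2n(n-1)$ real linear equations in $2n^2$ real unknowns, with coefficients rational in $N$. Hence its real dimension is at least $2n$. In Theorem~\ref{thm:sharp}, take $h_k=\min\{k,n-k\}$ and $\kappa=\lceil n/2\rceil$. Then $\cI=\{1,\dots,n\}$, and the derivation of~\eqref{eq:blocks} applies to every element of $\fA(N)$. So the dimension is $2n$ for this $N$, and consequently for almost every $N$.

\emph{Lower bound.}
Fix $m<n-\sqrt{2n-1}$. Call a real-linear bijection $N$ \emph{solvable} if $\fA(N)$ contains a Hurwitz $A$ with $\Delta(A)\geq0$ and $\rank\Delta(A)\leq m$.

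Fix $N$ such that $\fA(N)$ has real dimension $2n$. For $S\in GL(n,\C)$ we have $\fA(SN)=S\fA(N)S^{-1}$. Thus $SN$ is solvable exactly when $Q=S^\dagger S$ satisfies
\[
QA+A^\dagger Q=-\Phi
\]
for some Hurwitz $A\in\fA(N)$ and some $\Phi\geq0$ of rank at most $m$. Such matrices $\Phi$ form a semialgebraic set of real dimension $n^2-(n-m)^2$. The solution $Q$ is a rational function of $(A,\Phi)$, and it is unchanged when both are multiplied by the same positive number. So these $Q$ form a set of real dimension at most
\[
2n+n^2-(n-m)^2-1<n^2 .
\]
Since $S\mapsto S^\dagger S$ is a submersion, $SN$ is solvable only for a null set of $S$. By Fubini's theorem, there is an $S$ such that $SN$ is unsolvable for almost every $N$. Hence the solvable matrices form a null set.

The set of $Z$ for which $N(Z)$ is solvable is semialgebraic. If it is not null, it has an interior point $Z_0$. Let $N$ be close to $N(Z_0)$. Apply the symplectic Gram--Schmidt process to $N$, starting from the last block. This gives a real block lower triangular matrix $L$, close to $I$, such that $NL$ satisfies~\eqref{eq:null}. The graph matrix of the corresponding state is close to $Z_0$, so $NL$ is solvable. Since $\fA(NL)=\fA(N)$, so is $N$. The solvable matrices would then contain an open set, which is a contradiction. Lemma~\ref{lem:param} now gives the lower bound.

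\emph{Upper bound.}
We first show that, for almost every $Z$, only real multiples of $I$ preserve all the planes $\cE_j$ of $N(Z)$. By~\eqref{eq:NZ}, if $A$ preserves them, then $A'=Y^{1/2}AY^{-1/2}$ satisfies $A'=D_1+ZD_2$ and $A'Z=D_3+ZD_4$ for some real diagonal matrices $D_1,\dots,D_4$. Hence
\begin{equation}\label{eq:diag}
D_1Z+ZD_2Z=D_3+ZD_4 .
\end{equation}
The trivial solutions are $D_1=D_4\in\R I$, $D_2=D_3=0$. As~\eqref{eq:diag} is linear in the $D_j$, with coefficients polynomial in $Z$, it suffices to find one $Z$ that admits no other solution.

Take $Z=X+iI$, where $X$ has zero diagonal and all other entries equal to one. The antisymmetric part of~\eqref{eq:diag} shows that $D_1+D_4$ is scalar. After subtracting a trivial solution, we may assume that $D_4=-D_1$. The imaginary part of~\eqref{eq:diag} then reads $2D_1+D_2X+XD_2=0$. Its diagonal gives $D_1=0$. Its other entries give $D_2=0$, because $n\geq3$. Then $D_3=0$, as required.

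Fix a $Z$ with this property, and write $\fA=\fA(N(Z))$. If $A\in\fA$, then $A^\dagger$ preserves $\cE_1+\dots+\cE_k$, which is the orthogonal complement of $\cF_k$ for the form $\im(u^\dagger u')$. So a Hermitian or skew-Hermitian element of $\fA$ preserves each $\cE_k$, and is a real multiple of $I$. In particular, $\Delta$ is injective on $\fA$. Thus $\Delta(\fA)$ is a real space of Hermitian matrices that contains $I$ and has dimension at least $2n$.

Such a space contains a nonzero positive semidefinite matrix of rank at most $n-2$. This is a case of the theorem of Friedland and Loewy~\cite{FL76}; we include a short proof in the spirit of~\cite{B01}. Suppose that there is no such matrix, and take the unit sphere of a $(2n-1)$-dimensional subspace of traceless elements. For $\Phi$ on this sphere, the matrix $\Phi'=\Phi-\lambda_{\min}(\Phi)I$ has a one-dimensional kernel. This defines a continuous map $S^{2n-2}\to\C P^{n-1}$.

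Suppose that $\Phi_1'$ and $\Phi_2'$ have the same kernel, and take the largest $s>0$ with $\Phi_1'-s\Phi_2'\geq0$. This matrix has rank at most $n-2$, so it vanishes. Taking traceless parts gives $\Phi_1=\Phi_2$. The map is therefore injective. By invariance of domain and compactness, it is a homeomorphism. This is impossible, because for $n\geq3$ the two spaces have different second cohomology groups.

We have found $A\in\fA$ with $0\neq\Delta(A)\geq0$ and $\rank\Delta(A)\leq n-2$. It remains to show that $A$ is Hurwitz. Its eigenvalues have nonpositive real parts. If $Au=i\theta u$ with $\theta$ real, then $u^\dagger\Delta(A)u=0$. Hence $\Delta(A)u=0$ and $A^\dagger u=-i\theta u$. So the span $\cS$ of all such eigenvectors is invariant under $A$ and $A^\dagger$, and $A$ is skew-Hermitian on $\cS$ and Hurwitz on $\cS^\perp$.

Viewed as real-linear maps, these two restrictions have coprime characteristic polynomials. The orthogonal projector onto $\cS$ is therefore a real polynomial in $A$. It is a Hermitian element of $\fA$, so it equals $0$ or $I$. The second case would give $\Delta(A)=0$. Hence $\cS=\{0\}$, and Lemma~\ref{lem:param} completes the proof.
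\end{proof}

\begin{rmk}
The two bounds determine $m_{\min}$ for $n=3$ and $n=4$. Almost every three-mode pure Gaussian state is generated with a single channel, and almost every four-mode state needs exactly two.
\end{rmk}

\section{Illustrative Example}
Consider the linear cluster state on $n\geq3$ modes~\cite{MFL11}. Its graph matrix is $Z=B+iyI$, where $B$ is the adjacency matrix of the path $1,2,\dots,n$ and $y>0$ sets the squeezing. The construction of~\cite{MWPY14} uses $n$ channels for this state. Here $\chi_1=\dots=\chi_{n-1}=1$, so $w=2$. For $N=N(Z)$ and $1\leq k\leq n-1$,
\begin{gather*}
\cU_k=\spn\{e_1,\dots,e_{k+1}\},\qquad\cD_k=\spn\{e_k,\dots,e_n\},\\
\cF_k=\R e_{k+1}+\R(e_k+iye_{k+1})+\cU_k^\perp .
\end{gather*}
In particular, every real lower triangular matrix with constant diagonal belongs to $\fA(N)$. We give two realizations.

\begin{real}
We follow the proof of Theorem~\ref{thm:upper}. The set $\cK$ is $\{2,\dots,n-1\}$, and we take $c_k=e_{k+1}$ and $d_k=e_{k-1}$, so that $\lambda_k=1$. Let
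\[
(\sigma_1,\sigma_2,\sigma_3,\sigma_4,\dots)=(1,1,-1,-1,\dots)
\]
have period four, and put $\sigma_0=\sigma_{n+1}=0$. Let $\epsilon_j=[1\;0]^\top$ for odd $j$ and $\epsilon_j=[0\;1]^\top$ for even $j$.

In Lemma~\ref{lem:glue} we may take $Ce_j=\sqrt2\sigma_j\epsilon_j$. The resulting $A$ is lower triangular with diagonal entries $-1$. Below the diagonal, $A_{jl}=-2\sigma_j\sigma_l$ if $j-l$ is even, and $A_{jl}=0$ otherwise. Formula~\eqref{eq:KR} gives $\hat H_j=0$ and
\[
\hat L_j=y^{-1/2}\big[\sigma_j(\hat p_j-iy\hat q_j)\epsilon_j-(\sigma_{j-1}+\sigma_{j+1})\hat q_j\epsilon_{j+1}\big].
\]
The second term vanishes for $1<j<n$. Thus only the two end oscillators are coupled to both channels, and no Hamiltonian is needed.
\end{real}

\begin{real}
A particular state may need fewer channels than its width. Take $A=-I-2\sum_{j>l}e_je_l^\top$. This matrix is Hurwitz and lies in $\fA(N)$, and $\Delta(A)=C^\dagger C$ with $C=\sqrt2\,[1\;\cdots\;1]$. By Lemma~\ref{lem:param}, a single channel suffices. Formula~\eqref{eq:KR} gives
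\begin{gather*}
\hat L_j=y^{-1/2}\big(\hat p_j-(\delta_j+iy)\hat q_j\big),\\
\hat H_1=\hat q_1^2,\qquad\hat H_n=-\hat q_n^2,\qquad\hat H_j=0\quad(1<j<n),
\end{gather*}
where $\delta_1=\delta_n=1$ and $\delta_j=2$ otherwise.
\end{real}

\begin{rmk}
Realization~2 relies on the special form of $Z$. By Theorem~\ref{thm:sharp}, there are states with the same cut ranks for which the second channel cannot be removed.
\end{rmk}

\section{CONCLUSIONS}
A pure Gaussian state can be generated by a cascade of one-mode oscillators with as many channels as its width. For states of bounded cut rank, this number does not grow with the number of modes. For a prescribed order and states without isolated modes, no better bound in terms of the cut ranks exists. Almost every state needs $n-O(\sqrt n)$ channels in every order, and auxiliary oscillators do not reduce this number. These statements concern exact steady states of time-invariant cascades with vacuum inputs. The number of channels needed for approximate preparation, and the effect of saving channels on the convergence time, remain to be studied.

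\begin{thebibliography}{99}
\bibitem{W12} C. Weedbrook \emph{et al.}, ``Gaussian quantum information,'' \emph{Rev. Mod. Phys.}, vol.~84, pp.~621--669, 2012.

\bibitem{MFL11} N. C. Menicucci, S. T. Flammia, and P. van Loock, ``Graphical calculus for Gaussian pure states,'' \emph{Phys. Rev. A}, vol.~83, 042335, 2011.

\bibitem{KY12} K. Koga and N. Yamamoto, ``Dissipation-induced pure Gaussian state,'' \emph{Phys. Rev. A}, vol.~85, 022103, 2012.

\bibitem{MWPY18} S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, ``Cascade and locally dissipative realizations of linear quantum systems for pure Gaussian state covariance assignment,'' \emph{Automatica}, vol.~90, 2018. Numbering as in arXiv:1604.03182.

\bibitem{MWPY17} S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, ``Pure Gaussian states from quantum harmonic oscillator chains with a single local dissipative process,'' \emph{J. Phys. A}, vol.~50, 135301, 2017.

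\bibitem{ZV21} S. Zippilli and D. Vitali, ``Dissipative engineering of Gaussian entangled states in harmonic lattices with a single-site squeezed reservoir,'' \emph{Phys. Rev. Lett.}, vol.~126, 020402, 2021.

\bibitem{GJ09} J. Gough and M. R. James, ``The series product and its application to quantum feedforward and feedback networks,'' \emph{IEEE Trans. Automat. Control}, vol.~54, pp.~2530--2544, 2009.

\bibitem{N10} H. I. Nurdin, ``On synthesis of linear quantum stochastic systems by pure cascading,'' \emph{IEEE Trans. Automat. Control}, vol.~55, pp.~2439--2444, 2010.

\bibitem{SRZ12} K. Stannigel, P. Rabl, and P. Zoller, ``Driven-dissipative preparation of entangled states in cascaded quantum-optical networks,'' \emph{New J. Phys.}, vol.~14, 063014, 2012.

\bibitem{MWPY14} S. Ma, M. J. Woolley, I. R. Petersen, and N. Yamamoto, ``Preparation of pure Gaussian states via cascaded quantum systems,'' in \emph{Proc. IEEE Conf. Control Applications}, 2014. arXiv:1408.2290.

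\bibitem{S05} C. Sch\"on, E. Solano, F. Verstraete, J. I. Cirac, and M. M. Wolf, ``Sequential generation of entangled multiqubit states,'' \emph{Phys. Rev. Lett.}, vol.~95, 110503, 2005.

\bibitem{LEB22} B. Li, S. E. Economou, and E. Barnes, ``Photonic resource state generation from a minimal number of quantum emitters,'' \emph{npj Quantum Inf.}, vol.~8, 11, 2022.

\bibitem{GML26} F. Guo, F. Mueller, and Y. Liu, ``Memory-optimal sequential synthesis of multimode Gaussian transformations,'' arXiv:2609.05250, 2026.

\bibitem{GJSW84} R. Grone, C. R. Johnson, E. M. S\'a, and H. Wolkowicz, ``Positive definite completions of partial Hermitian matrices,'' \emph{Linear Algebra Appl.}, vol.~58, pp.~109--124, 1984.

\bibitem{FL76} S. Friedland and R. Loewy, ``Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue,'' \emph{Pacific J. Math.}, vol.~62, pp.~389--399, 1976.

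\bibitem{BCR98} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{B01} A. Barvinok, ``A remark on the rank of positive semidefinite matrices subject to affine constraints,'' \emph{Discrete Comput. Geom.}, vol.~25, pp.~23--31, 2001.
\end{thebibliography}

\end{document}
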